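# Near-Optimal Control with Clipped Actions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods provably solve linear-quadratic control when actions are unbounded. Once actions are clipped, the optimal policy is nonlinear, and the known guarantees for competing with it are exponential in the dimension, the horizon, or a power of the inverse accuracy. We show that widening the action bounds by an arbitrarily small fraction $\delta$ removes all three dependences. For a problem of size $\Lambda$, our algorithm, clipped martingale policy gradient (CMPG), comes within $\varepsilon$ of the best policy that obeys the original bounds in time $\exp(O(\delta^{-2}\log^6(\Lambda/\varepsilon\delta)))$. The disturbances may be heavy-tailed and arbitrarily dependent, and neither discounting nor strong convexity is needed. The result extends to sums of even convex costs and to state constraints. Without any widening, it gives a quasi-polynomial approximation scheme for all action bounds outside a set of small measure.

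## 1 Introduction

Actuators have limits, and continuous control policies usually respect them by clipping. Fujita & Maeda (2018) showed that accounting for the clip lowers the variance of policy gradient estimates, and they called for further study of policy representations for bounded actions. Behind such work lies a more basic question: can a near-optimal policy for a task with bounded actions be found efficiently at all?

The question is already difficult for linear dynamics and quadratic costs. Without action bounds, policy gradient converges to the optimum in polynomial time (Fazel et al., 2018). With bounds and noise, a good policy must keep actuator capacity in reserve for disturbances that have not yet arrived. Dynamic programming does this at a cost exponential in the dimension, and scenario trees at a cost exponential in the horizon. Recursively simulated gradient methods are exponential in their number of iterations, which is a power of the problem scale over the accuracy.

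We prove that a polylogarithmic number of iterations is enough if the actuators are slightly stronger than those of the competitor. With one percent of headroom, linear-quadratic control with clipped actions can be solved to inverse-polynomial accuracy in quasi-polynomial time and polynomial memory, against all nonlinear, history-dependent policies. Our main result, Theorem 3.2, also covers absolute-value, Huber and dead-zone costs. Section 3.6 gives guarantees with no headroom.

The idea is to write a policy as a sum of martingale increments. Causality then becomes a fixed pattern of zeros, quadratic costs are preserved exactly, and action bounds are distorted only by logarithmic factors. Each update can therefore be computed separately in each scenario, and a few updates remove the distortion.

## 2 Preliminaries

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The map $\mathrm{clip}(\cdot,b)$ clips each coordinate to $[-b,b]$.

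A *scenario* is a random sequence $\omega=(\omega_1,\dots,\omega_H)$ in standard Borel spaces. Its joint law is arbitrary but is not affected by the agent. At time $t$ the agent has seen $\omega_{\le t}$, and $\omega_H$ includes everything that was not seen earlier. The state follows
$$x_{t+1}=A_tx_t+B_tu_t+w_t(\omega),$$
where $x_0,A_t,B_t$ are deterministic and $u_t$ is the executed action. This model includes feedback from the state or from noisy linear measurements of it. Subtracting the known effect of past actions from a measurement leaves a quantity that does not depend on the policy, and we take that quantity as $\omega_t$.

We shift and scale the action box to $[-1,1]$ in each coordinate and stack all actions into $u\in\mathbb R^m$. Coordinate $j$ is chosen at time $t(j)\in\{0,\dots,H\}$. A *policy* is a bounded measurable map $\omega\mapsto u(\omega)$ such that $u_j$ depends only on $\omega_{\le t(j)}$. States are affine in $u$, so we consider costs of the form
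$$J(u)=\mathbb E\Big[|Gu+h|^2+\sum_{i=1}^n\phi_i\big((Cu+c)_i\big)\Big].\tag{1}$$
Here $G,C$ are known deterministic matrices, $h,c$ are functions of $\omega$, and each $\phi_i$ is even and convex with $\phi_i(0)=0$. The optimal cost under the bound $b$ is
$$V(b)=\inf\{J(u):u\text{ is a policy with }|u|_\infty\le b\}.$$
By Jensen's inequality, randomized policies do no better.

The *size* of the problem is any $\Lambda\ge2$ that bounds $H+1$, the dimensions and operator norms of $G$ and $C$, the norms $\|h\|_2$ and $\|c\|_2$, and the Lipschitz constants of the $\phi_i$. It is polynomial in the natural parameters whenever the products $A_t\cdots A_s$ have polynomial norm, as for stable systems and double integrators.

We access the law of $\omega$ through a simulator. Given $\omega_{\le t}$ and a random seed $\xi$, it returns a scenario $S_t(\omega_{\le t},\xi)$ drawn from the conditional law given $\omega_{\le t}$. An arithmetic operation, a simulator call, and an evaluation of $h$, $c$ or $\phi_i$ each take unit time. Memory is counted in numbers, seeds and scenarios.

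Headroom alone does not rescue the usual controllers. Fix $a,b\ge1$ and consider the cost
$$a^2(bu_0+u_1-b-w)^2+u_0^2,$$
where a random sign $w$ is revealed after $u_0$ is chosen. The policy $u_0=1,\ u_1=w$ shows that $V(1)\le1$. Given the wider bound $b$, both the clipped unconstrained optimum and certainty-equivalent model predictive control choose $u_0=0$. They pay $a^2/2$.

## 3 Clipped Martingale Policy Gradient

Fix $\delta,\varepsilon\in(0,1]$. Our guarantees refer to the following resources.

**Definition 3.1 (quasi-polynomial resources).** Let $\bar\Lambda=\Lambda/(\varepsilon\delta)$. An algorithm uses *quasi-polynomial resources* if it draws $\bar\Lambda^{O(1)}$ seeds and returns a policy, determined by these seeds, that computes each action in memory $\bar\Lambda^{O(1)}$ and expected time $\exp(O(\delta^{-2}\log^6\bar\Lambda))$. The expectation is over the seeds and the scenario.

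The lemmas of this section are proved in the appendix.

### 3.1 Martingale increments

Let $\mathbb E_t$ be the conditional expectation given $\omega_{\le t}$, with $\mathbb E_0=\mathbb E$ and $\mathbb E_{-1}=0$. Put $D_t=\mathbb E_t-\mathbb E_{t-1}$.

An *array* is a sequence $v=(v^0,\dots,v^H)$ of vectors of equal dimension. Its $j$-th *row* is $v_j=(v_j^0,\dots,v_j^H)$, and matrices act on it by $(Gv)^t=Gv^t$. For a random vector $f$ and a random array $v$, define
$$Df=(D_0f,\dots,D_Hf),\qquad Tv=\sum_{t=0}^HD_tv^t.$$

Call an array *causal* if $v_j^t=0$ whenever $t>t(j)$. If $u$ is a policy, then $Du$ is causal. Conversely, if $v$ is bounded and causal, then $Tv$ is a policy, **even when $v$ depends on the entire scenario**. The next lemma shows that little is lost in either direction.

**Lemma 3.1.** *Let $p\ge2$.*

*(a) In $L^2$, $D$ is an isometry and $T$ is its adjoint. Hence $TD$ is the identity and $\|Tv\|_2\le\|v\|_2$. Both maps commute with deterministic matrices.*

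*(b) If $f$ is scalar and $|f|\le1$, then $\Pr(|Df|>2p)\le2^{-p}$.*

*(c) If $v$ is a single row and $|v|\le2p$, then $\Pr(|Tv|>4p^2)\le2^{-p}$.*

*(d) If $f$ is scalar and bounded, then $\mathbb E|Df|\le2p\,\mathbb E|f|+2p\,2^{-p}\|f\|_\infty$.*

To compute with $D$ and $T$, we draw a batch of independent seeds $\xi_1,\dots,\xi_M$ and replace $\mathbb E_t$, for $t\ge0$, by
$$\hat{\mathbb E}_tX(\omega)=\frac1M\sum_{l=1}^MX\big(S_t(\omega_{\le t},\xi_l)\big).$$
This defines $\hat D$ and $\hat T$. The batch is drawn once and reused for every $\omega$. Because $\hat{\mathbb E}_tX$ depends only on $\omega_{\le t}$, $\hat Tv$ is exactly a policy when $v$ is bounded and causal.

**Lemma 3.2.** *Let $f$ and $v$ be square integrable and chosen independently of the batch. Each of the inequalities*
$$\|\hat Df-Df\|_2\le M^{-1/4}\|f\|_2,\qquad\|\hat Tv-Tv\|_2\le M^{-1/4}\|v\|_2$$
*fails with probability at most $4(H+1)M^{-1/2}$.*

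### 3.2 Quadratic and absolute-value costs

We first treat $\phi_i(z)=|z|$, so that $J=J_2+J_1$ with
$$J_2(u)=\mathbb E|Gu+h|^2,\qquad J_1(u)=\mathbb E|Cu+c|_1.$$
Our goal is a policy $u$ with $|u|_\infty\le1+\delta$ such that
$$J_2(u)+J_1(u)\le J_2(u^*)+(1+\delta)J_1(u^*)+\varepsilon\tag{2}$$
for every policy $u^*$ with $|u^*|_\infty\le1$.

We enlarge $\Lambda$ so that it exceeds $1/\varepsilon$, $1/\delta$ and a sufficiently large absolute constant. We may also assume $|c|_\infty\le2\Lambda^2$. Indeed, $|Cu|_\infty\le2\Lambda^2$ when $|u|_\infty\le2$. Replacing $c$ by $\mathrm{clip}(c,2\Lambda^2)$ thus lowers $J_1$ by the same constant for all such policies, and (2) for the new problem implies (2) for the old one.

**Parameters.** Let $a_1,a_2$ be large absolute constants, and set
$$p=\lceil a_1\log_2\Lambda\rceil,\quad M=\lceil\Lambda^{a_2}\rceil,\quad K=\lceil128p^5/\delta^2\rceil,$$
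$$L=\Lambda^{14},\quad\zeta=\Lambda^{-3},\quad\alpha=\frac{\delta}{50p^4},\quad\theta=\frac\delta{8p},\quad\kappa=\frac{32p^3}\delta.$$
Since $\Lambda$ is large, $p\le\Lambda$.

The symbol $\mathrm{negl}$ denotes any quantity bounded in absolute value by $\Lambda^a(2^{-p/2}+M^{-1/4})$, where the absolute constant $a$ does not depend on $a_1,a_2$. A sum of $O(K)$ such quantities is again of this form. We choose $a_1,a_2$ at the end so that these errors are below $\Lambda^{-2}$.

**Ingredients.** The updates range over the convex set
$$\mathcal V=\{v\text{ causal}:|v_j|\le2p\text{ for all }j\le m\}.$$
Let $\Pi$ project each row of an array onto the ball of radius $2p$.

The action bounds are enforced by a penalty on a running sum $U$ of policies:
$$\Psi_k(U)=\sum_{j=1}^m\big[\psi(U_j-b_k)+\psi(-U_j-b_k)\big],$$
$$\psi(x)=\frac L\alpha\ln(1+e^{\alpha x}),\qquad b_k=\frac{\delta K}2+\Big(1+\frac\delta2\Big)k.$$

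For an array $r$ with $n$ rows, put
$$N(r)=\sum_i(|r_i|+\zeta),\qquad\Phi(r)=\sum_i\Big[(|r_i|+\zeta)\ln\Big(1+\frac{|r_i|}\zeta\Big)-|r_i|\Big].$$
Let $\mathcal B(r',r)=\Phi(r')-\Phi(r)-\langle\nabla\Phi(r),r'-r\rangle$ be the Bregman divergence of $\Phi$.

**The algorithm.** Every object below is a function of $\omega$, and a subscript $k$ indexes the round. Each of the $3K+2$ uses of $\hat D$ or $\hat T$ has its own batch.

Set $\hat h=\hat Dh$ and $\hat c=\hat Dc$, and write
$$Q(v)=|Gv+\hat h|^2,\qquad r(v)=Cv+\hat c.$$
Start from $U_0=0$, $r_0=0$ and $\sigma_1=0$. For $k=1,\dots,K$:

1. Let $g_k=\nabla\Psi_{k-1}(U_{k-1})$, $\hat g_k=\hat Dg_k$ and $s_k=\Pi\hat D\sigma_k$.
2. In each scenario, let $v_k\in\mathcal V$ minimize, to within $1/M$, the convex function
$$Q(v)+\langle\hat g_k,v\rangle+\langle s_k,r(v)\rangle+\theta N(r(v))+\kappa\,\mathcal B(r(v),r_{k-1}).\tag{3}$$
3. Let $r_k=r(v_k)$, $y_k=\hat Tv_k$, $U_k=U_{k-1}+y_k$ and $\sigma_{k+1}=\mathrm{sign}(Cy_k+c)$.

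CMPG returns the policy $u=\mathrm{clip}(U_K/K,\,1+\delta)$.

The matrices $G$ and $C$ are handled inside the finite-dimensional problem (3). This is why their scale affects $K$ only through a logarithm.

**Analysis.** Let $\mathcal E$ be the event that the conclusion of Lemma 3.2 holds for all $3K+2$ batches. Each batch is applied to a function of earlier batches only. A union bound therefore gives $\Pr(\mathcal E)\ge1-\varepsilon$ for large $a_2$.

In the next two lemmas, the seeds are fixed in $\mathcal E$, expectations are over $\omega$, and $u^*$ is any policy with $|u^*|_\infty\le1$. The first says that the iterates compete with $u^*$ when actions are charged at the prices $g_k$.

**Lemma 3.3.**
$$\frac1K\sum_{k=1}^K\Big(J(y_k)+\mathbb E\langle g_k,y_k-u^*\rangle\Big)\le J_2(u^*)+(1+\delta)J_1(u^*)+\Lambda^{-2}+\mathrm{negl}.$$

The second says that these charges cover everything that the final clip removes.

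**Lemma 3.4.** *With $\bar y=U_K/K$ and $u=\mathrm{clip}(\bar y,1+\delta)$,*
$$L\,\mathbb E|\bar y-u|_1\le\frac1K\sum_{k=1}^K\mathbb E\langle g_k,y_k-u^*\rangle+\mathrm{negl}.$$

Together they give the guarantee.

**Theorem 3.1.** *CMPG uses quasi-polynomial resources and always returns a policy with $|u|_\infty\le1+\delta$. With probability at least $1-\varepsilon$, (2) holds for every policy $u^*$ with $|u^*|_\infty\le1$.*

*Proof.* On $\mathcal E$, the two lemmas and the convexity of $J$ give
$$J(\bar y)+L\,\mathbb E|\bar y-u|_1\le J_2(u^*)+(1+\delta)J_1(u^*)+2\Lambda^{-2}.\tag{4}$$
For $u^*=0$ the right side is at most $2\Lambda^2$. Hence $J(\bar y)\le2\Lambda^2$ and $\mathbb E|\bar y-u|_1\le2\Lambda^{-12}$.

Every entry of $v_k$ is at most $2p$ in absolute value, so $|\bar y|_\infty\le4p(H+1)\le4\Lambda^2$. Thus $\rho=\|\bar y-u\|_2$ satisfies $\rho^2\le8\Lambda^{-10}$, and
$$J(u)-J(\bar y)\le2\sqrt{J_2(\bar y)}\,\Lambda\rho+\Lambda^2\rho^2+\Lambda^{3/2}\rho\le5\Lambda^2\rho\le\Lambda^{-2}.$$
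With (4), this proves (2), because $3\Lambda^{-2}\le\varepsilon$. The resources are counted in Section 3.4. ∎

### 3.3 Even convex costs

Let $J^\delta$ be the cost (1) with each $\phi_i(z)$ replaced by $\phi_i(z/(1+\delta))$. The quadratic term is unchanged, so $J^\delta=J$ for linear-quadratic control.

We say that the cost has *growth exponent* $q\ge1$ if $\phi_i(\lambda z)\le\lambda^q\phi_i(z)$ for all $i$, $z$ and $\lambda\ge1$. In that case $J\le(1+\delta)^qJ^\delta$. Absolute-value costs have $q=1$, and Huber costs have $q=2$.

**Theorem 3.2 (main result).** *For every problem of the form (1), CMPG uses quasi-polynomial resources and returns a policy with $|u|_\infty\le1+\delta$ such that, with probability at least $1-\varepsilon$,*
$$J^\delta(u)\le V(1)+\varepsilon.$$

*Proof.* Enlarge $\Lambda$ to an integer at least $10/\varepsilon$. Put $\tau_l=l\Lambda^{-4}$ for $0\le l\le\Lambda^{10}$. Let $\tilde\phi_i$ be the even function that interpolates $\phi_i$ linearly between the points $\tau_l$ and has slope $\Lambda$ beyond $\Lambda^6$. Convexity and the Lipschitz bound give weights $\mu_{il}\in[0,\Lambda]$ such that
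$$\tilde\phi_i(z)=\sum_l\mu_{il}(|z|-\tau_l)_+,\qquad\phi_i(z)\le\tilde\phi_i(z)\le\phi_i(z)+\Lambda^{-3}+\Lambda^{-5}z^2.$$
Write $z=Cu+c$. When $|u|_\infty\le1$ we have $\mathbb E|z|^2\le4\Lambda^3$. Replacing every $\phi_i$ by $\tilde\phi_i$ therefore raises the cost of such a policy by at most $5\Lambda^{-2}\le\varepsilon/2$.

Introduce auxiliary actions $e_{il}$, chosen at time $H$, and define
$$J_1(u,e)=\frac1{1+\delta}\,\mathbb E\sum_{i,l}\mu_{il}\,|z_i-\tau_le_{il}|.$$
The problem $J_2+J_1$ has size $\Lambda^{O(1)}$. We apply Theorem 3.1 to it with accuracy $\varepsilon/2$.

Given a policy $u^*$ with $|u^*|_\infty\le1$, put $z^*=Cu^*+c$. Choose $e^*_{il}=\mathrm{clip}(z_i^*/\tau_l,1)$ for $l\ge1$, and $e^*_{i0}=0$. Then
$$(1+\delta)J_1(u^*,e^*)=\mathbb E\sum_i\tilde\phi_i(z_i^*).$$
The returned policy has $|e_{il}|\le1+\delta$, so
$$J_1(u,e)\ge\mathbb E\sum_{i,l}\mu_{il}\Big(\frac{|z_i|}{1+\delta}-\tau_l\Big)_+\ge\mathbb E\sum_i\phi_i\Big(\frac{z_i}{1+\delta}\Big).$$
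Now (2) gives $J^\delta(u)\le J(u^*)+\varepsilon$. Take the infimum over $u^*$ and discard $e$. ∎

### 3.4 Implementation

The algorithm stores its $(3K+2)M$ seeds and one more. To act at time $t$, it completes $\omega_{\le t}$ to a scenario using the extra seed and evaluates $u$ there recursively. The action does not depend on the completion, because $u$ is a policy.

Evaluating $(U_k,r_k,\sigma_{k+1})$ at one scenario requires $v_k$ at $O(\Lambda M)$ scenarios. Each of these requires $h$, $c$ and $(U_{k-1},r_{k-1},\sigma_k)$ at $O(\Lambda M)$ scenarios, and one solution of (3). The recursion thus has depth $O(K)$ and $\Lambda^{O(K)}$ nodes. A depth-first traversal needs polynomial memory.

We solve (3) by the ellipsoid method, which is deterministic and makes $v_k$ measurable. The domain is a product of balls, and all data except $\hat h$ are bounded by $\Lambda^{O(1)}$. One solution therefore takes time $\Lambda^{O(1)}\log(2+|\hat h|)$.

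No batch occurs twice on a path of the recursion. Averaged over the seeds, every scenario visited consequently has the law of $\omega$, and $|\hat h|$ has mean $\Lambda^{O(1)}$ at every node. The expected total time is
$$\Lambda^{O(K)}=\exp\big(O(\delta^{-2}\log^6\Lambda)\big).$$

### 3.5 Extensions

**State and rate constraints.** Suppose the cost is $J_2$ and we also require $|z|_\infty\le1$, where $z=Cu+c$ collects states or differences of successive actions. Assume that this problem is feasible, and let $V'\le4\Lambda^3$ be its optimal cost. Apply Theorem 3.2 with $\phi_i(z)=R(|z|-1)_+$ and $R=10\Lambda^3/\varepsilon$. The penalty vanishes on feasible policies, so the returned policy satisfies
$$J_2(u)\le V'+\varepsilon,\qquad\mathbb E\sum_i(|z_i|-1-\delta)_+\le\varepsilon.$$

**Unknown disturbance law.** If the $\omega_t$ are independent, a recorded scenario can serve as a seed: the simulator appends its tail to $\omega_{\le t}$. Polynomially many recorded scenarios then replace all knowledge of the law.

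**The standard regulator.** Consider the fully observed system $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_0=0$ and independent $w_t\sim\mathcal N(0,I)$. The stage cost is $|C_xx_{t+1}|^2+|C_uu_t|^2$ with $C_x,C_u$ known. Suppose that $\Lambda$ bounds the dimensions and the norms of $B,C_x,C_u$.

**Corollary 3.1.** *In each of the following settings, quasi-polynomial resources suffice to find, with probability at least $1-\varepsilon$, a policy bounded by $1+\delta$ whose cost exceeds the optimum under the bound $1$ by at most $\varepsilon$.*

*(a) The horizon satisfies $2\le H\le\Lambda$, and $\|A^t\|\le\Lambda$ for $t\le H$. The matrices $A,B$ are unknown, and the learner may run $(\Lambda/\varepsilon)^{O(1)}$ episodes.*

*(b) The matrices are known, $\|A^t\|\le\Lambda(1-1/\Lambda)^t$ for all $t$, and the criterion is the long-run average expected cost.*

The appendix contains the proof.

### 3.6 Exact action bounds

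If the bound $b$ cannot be widened, we can run CMPG against the bound $b/(1+\delta)$, so that its output obeys $b$. This only rescales $G$ and $C$. The resulting loss is small in two senses.

**Corollary 3.2.** *(a) For every quadratic problem, quasi-polynomial resources suffice to find a policy with $|u|_\infty\le1$ such that, with probability at least $1-\varepsilon$,*
$$J(0)-J(u)\ge(1-\delta)\big(J(0)-V(1)\big)-\varepsilon.$$

*(b) Suppose the cost has growth exponent $q$, and let $\tau,\eta\in(0,1)$. There is a set $\mathcal X\subset(0,\infty)$ with $\int_{\mathcal X}db/b\le\eta$ such that, for every $b\in(0,\Lambda]\setminus\mathcal X$, CMPG returns a policy with $|u|_\infty\le b$ that satisfies*
$$J(u)\le(1+\tau)V(b)+\varepsilon$$
*with probability at least $1-\varepsilon$. The expected time per action is $\exp(\mathrm{poly}(q,1/\tau,1/\eta,\log(\Lambda/\varepsilon)))$.*

*Proof.* (a) Convexity gives
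$$J(0)-J\Big(\frac{u^*}{1+\delta}\Big)\ge\frac{J(0)-J(u^*)}{1+\delta}.$$
Hence $J(0)-V(1/(1+\delta))\ge(1-\delta)(J(0)-V(1))$, and Theorem 3.2 applies.

(b) Let $F(s)=\ln(V(e^s)+\varepsilon/2)$. This function is nonincreasing. Since $0\le V\le J(0)\le2\Lambda^3$, its total variation is at most $W=\ln(1+4\Lambda^3/\varepsilon)$. With $a=\ln(1+\delta)$, it follows that
$$\int_{\mathbb R}\big(F(s-a)-F(s)\big)\,ds\le\delta W.$$
Take $\delta=\tau\eta/(6qW)$, and let $\mathcal X$ consist of the points $e^s$ at which the integrand exceeds $\ln(1+\tau/3)$. This threshold is at least $\tau/6$, so Markov's inequality gives $\int_{\mathcal X}db/b\le\eta$.

We also have $(1+\delta)^q\le1+\tau/3$. For $b\notin\mathcal X$, Theorem 3.2 with accuracy $\varepsilon/2$ yields
$$J(u)\le(1+\delta)^q\Big(V\Big(\frac b{1+\delta}\Big)+\frac\varepsilon2\Big)\le\Big(1+\frac\tau3\Big)^2\Big(V(b)+\frac\varepsilon2\Big)\le(1+\tau)V(b)+\varepsilon.\qquad∎$$

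Part (b) allows the dynamics and the disturbance law to be worst-case. Only the single number $b$ has to be typical.

## 4 Related Work

For bounded actions, Chou et al. (2017) studied beta policies, Fujita & Maeda (2018) derived the clipped action estimator, and Eisenach et al. (2019) extended it to other transformations. Their theory concerns the gradient estimate and does not compare the learned policy with the optimum. The global guarantee of Fazel et al. (2018) is for unbounded actions. Stochastic model predictive control obtains tractable problems with bounded inputs by restricting the policy class (Chatterjee et al., 2009).

Problem (1) is a multistage stochastic convex program. For that class, scenario-based bounds are exponential in the horizon (Shapiro & Nemirovski, 2005; Lan & Zhou, 2021). Dual dynamic programming has iteration bounds that are polynomial in the horizon but exponential in the state dimension (Lan, 2022; Zhang & Sun, 2022; Leclère, 2026). Even two-stage linear programs are #P-hard at sufficiently high accuracy (Hanasusanto et al., 2016).

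The closest algorithms run a first-order method over policies and evaluate its iterates recursively along the observed path (Zhang & Jaillet, 2025; Cetin et al., 2025). We use this recursion, with seeds fixed in advance as in Ng & Jordan (2000). Its cost is exponential in the number of iterations, which in those analyses is a power of the inverse accuracy. Our contribution is the reduction of this number to a polylogarithm, for problems of the form (1) and at the price of headroom.

Several other ideas are borrowed. Solving scenario problems and then restoring causality is the pattern of progressive hedging (Rockafellar & Wets, 1991). Comparison with a slightly weaker competitor is resource augmentation (Kalyanasundaram & Pruhs, 2000). Turning a crude approximation into a $1+\delta$ approximation follows the strategy of Sherman (2013) for undirected flows, with Burkholder's inequality supplying the crude approximation here. Lemma 3.4 is a multiplicative-weights argument (Arora et al., 2012). Lemma 3.3 uses composite mirror descent (Duchi et al., 2010) with a regularizer similar to that of Ghai et al. (2020).

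## 5 Discussion

For linear systems with quadratic costs, a small amount of actuator headroom allows a clipped policy to match the best causal policy in quasi-polynomial time, whatever the dependence in the disturbances. The same holds for sums of even convex costs if their arguments are given the same tolerance. For most values of the bound, headroom can be traded for a small relative error in the cost.

The result concerns complexity, and its exponents are far too large for practical use. CMPG uses a model, given or learned, in place of likelihood-ratio estimates. Its analysis needs deterministic system matrices, because these must commute with conditional expectations. Whether polynomial time is possible for fixed $\delta$ remains open.

## Appendix

### Proof of Lemma 3.1

The $D_t$ are mutually orthogonal projections in $L^2$ whose sum is the identity. This gives (a).

For the rest we use the square function inequality of Burkholder (1988). For scalar $f$ and $1<r<\infty$, it states that
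$$\|Df\|_r\le\Big(\max\Big\{r,\frac r{r-1}\Big\}-1\Big)\|f\|_r.$$
The constant is at most $p$ both for $r=p$ and for $r=p'=p/(p-1)$.

Part (b) follows from $\|Df\|_p\le p$ and Markov's inequality.

For (c), every bounded $f$ satisfies
$$\mathbb E[f\,Tv]=\mathbb E\langle Df,v\rangle\le\|Df\|_{p'}\|v\|_p\le2p^2\|f\|_{p'}.$$
By duality $\|Tv\|_p\le2p^2$, and Markov's inequality applies again.

For (d), we have
$$\mathbb E|Df|\le\|Df\|_{p'}\le p\|f\|_{p'}\le p\,\|f\|_1^{1-1/p}\|f\|_\infty^{1/p}.$$
The last expression is at most $2p\|f\|_1$ if $\|f\|_\infty\le2^p\|f\|_1$. Otherwise it is at most $2p\,2^{-p}\|f\|_\infty$. ∎

### Proof of Lemma 3.2

Given $\omega_{\le t}$, the quantity $\hat{\mathbb E}_tX$ is an average of $M$ independent samples from the conditional law of $X$. The mean of $\|\hat{\mathbb E}_tX-\mathbb E_tX\|_2^2$ over the batch is therefore at most $\|X\|_2^2/M$. The corresponding mean for $D_t$ is at most $4\|X\|_2^2/M$.

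Summing over $t$ bounds the mean of $\|\hat Df-Df\|_2^2$ by $4(H+1)\|f\|_2^2/M$. The Cauchy–Schwarz inequality bounds the mean of $\|\hat Tv-Tv\|_2^2$ by $4(H+1)\|v\|_2^2/M$. Markov's inequality gives both claims. ∎

### Proof of Lemma 3.3

**Step 1: the regularizer.** At a row of norm $a$, the corresponding block of the Hessian of $\Phi$ has eigenvalues $1/(a+\zeta)$ and $a^{-1}\ln(1+a/\zeta)$, with the limiting value $1/\zeta$ at $a=0$. Both lie in $[1/(a+\zeta),1/\zeta]$.

We claim that if every row of $s$ has norm at most $2p$, then for all arrays $r,r'$,
$$\langle s,r-r'\rangle\le\kappa\,\mathcal B(r',r)+\theta N(r').\tag{5}$$
It suffices to treat one row. Put $a=|r'|+\zeta$ and $d=|r-r'|$. On the segment from $r$ to $r'$ the norm is at most $|r'|+d$, so
$$\mathcal B(r',r)\ge\frac{d^2}{2(a+d)}.$$
If $d\ge a$, then $\kappa\mathcal B\ge\kappa d/4\ge2pd$. If $d<a$, then
$$\kappa\mathcal B+\theta a\ge\frac{\kappa d^2}{4a}+\theta a\ge\sqrt{\kappa\theta}\,d=2pd.$$
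This proves (5).

**Step 2: a bound in each scenario.** Let $v^*=\Pi Du^*\in\mathcal V$ and $r^*=r(v^*)$. Write (3) as $F_k(v)+\kappa\mathcal B(r(v),r_{k-1})$. The function $F_k$ is convex, the second term has Hessian at most $(\kappa\Lambda^2/\zeta)I$, and $\mathcal V$ has diameter at most $4p\sqrt m$.

Compare the value of (3) at $v_k$ with its value at $v_k+\lambda(v^*-v_k)$, where $\lambda=M^{-1/2}$, and divide by $\lambda$. The optimization error and the second-order term are both negligible, so
$$
\begin{aligned}
F_k(v_k)-F_k(v^*)&\le\kappa\langle\nabla\Phi(r_k)-\nabla\Phi(r_{k-1}),\,r^*-r_k\rangle+\mathrm{negl}\\
&=\kappa\big[\mathcal B(r^*,r_{k-1})-\mathcal B(r^*,r_k)-\mathcal B(r_k,r_{k-1})\big]+\mathrm{negl}.
\end{aligned}
$$
Adding (5) with $(s,r,r')=(s_k,r_{k-1},r_k)$ gives
$$
\begin{aligned}
&Q(v_k)-Q(v^*)+\langle\hat g_k,v_k-v^*\rangle+\langle s_k,r_{k-1}-r^*\rangle\\
&\qquad\le\theta N(r^*)+\kappa\big[\mathcal B(r^*,r_{k-1})-\mathcal B(r^*,r_k)\big]+\mathrm{negl}.
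\end{aligned}
$$
For the analysis, define $s_{K+1}=\Pi D\sigma_{K+1}$. Sum over $k$, use $s_1=0$, and add (5) with $(s,r,r')=(s_{K+1},r_K,r^*)$. We obtain
$$
\begin{aligned}
&\sum_{k=1}^K\Big[Q(v_k)-Q(v^*)+\langle\hat g_k,v_k-v^*\rangle+\langle s_{k+1},r_k-r^*\rangle\Big]\\
&\qquad\le(K+1)\theta N(r^*)+\kappa\Phi(r^*)+\mathrm{negl},
\end{aligned}\tag{6}
$$
where we used $\mathcal B(r^*,0)=\Phi(r^*)$.

Since $c$ and $v^*$ are bounded, $|r^*|\le\Lambda^{O(1)}$ with an exponent independent of $a_1$. Hence $\ln(1+|r^*|/\zeta)\le p$ for large $a_1$, and $\Phi(r^*)\le pN(r^*)$. Also $\kappa p\le2\theta K$. The right side of (6) is therefore at most $4\theta KN(r^*)+\mathrm{negl}$.

**Step 3: back to policies.** Write $X\approx Y$ when $\|X-Y\|_2=\mathrm{negl}$. On $\mathcal E$, all vectors below have $L^2$ norm $\Lambda^{O(1)}$, with exponents independent of $a_1,a_2$. In particular, $|g_k|_\infty\le L$. Replacing $X$ by $Y$ in an expected inner product thus changes it negligibly.

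If $|f|\le1$, then $|Df|\le2\sqrt{H+1}$, so Lemma 3.1(b) gives $\Pi Df\approx Df$. Since $\Pi$ is nonexpansive, on $\mathcal E$ we have
$$v^*\approx Du^*,\qquad s_{k+1}\approx D\sigma_{k+1},\qquad\hat g_k\approx Dg_k,$$
$$\hat h\approx Dh,\qquad\hat c\approx Dc,\qquad y_k\approx Tv_k.$$
By Lemma 3.1(a), $T(Gv_k+\hat h)\approx Gy_k+h$ and $Gv^*+\hat h\approx D(Gu^*+h)$. As $T$ is a contraction and $D$ is an isometry,
$$\mathbb E[Q(v_k)-Q(v^*)]\ge J_2(y_k)-J_2(u^*)+\mathrm{negl}.$$
Similarly, $Tr_k\approx Cy_k+c$ and $r^*\approx D(Cu^*+c)$. Because $T$ is the adjoint of $D$,
$$\mathbb E\langle\hat g_k,v_k-v^*\rangle=\mathbb E\langle g_k,y_k-u^*\rangle+\mathrm{negl},$$
$$
\begin{aligned}
\mathbb E\langle s_{k+1},r_k-r^*\rangle&=\mathbb E\langle\sigma_{k+1},(Cy_k+c)-(Cu^*+c)\rangle+\mathrm{negl}\\
&\ge J_1(y_k)-J_1(u^*)+\mathrm{negl}.
\end{aligned}
$$
The last inequality uses $\sigma_{k+1}=\mathrm{sign}(Cy_k+c)$. Finally, Lemma 3.1(d), applied to each coordinate of $Cu^*+c$, gives
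$$\mathbb EN(r^*)\le2pJ_1(u^*)+n\zeta+\mathrm{negl}.$$
Take expectations in (6), substitute these four estimates, and divide by $K$. The lemma follows from $8p\theta=\delta$ and $4\theta n\zeta\le\Lambda^{-2}$. ∎

### Proof of Lemma 3.4

We have $0<\psi'<L$ and $\psi(x)\ge Lx_+$. If $\alpha|d|\le1$, then
$$\psi(x+d)-\psi(x)=\frac L\alpha\ln\Big(1+\frac{\psi'(x)}L(e^{\alpha d}-1)\Big)\le\psi'(x)(d+\alpha d^2).$$

Let $y$ be a vector with $|y|_\infty\le4p^2$. Apply this inequality with $x=\pm(U_{k-1})_j-b_{k-1}$ and $d=\pm y_j-1-\delta/2$. Then $|d|\le5p^2$, so $\alpha|d|\le1$ and $\alpha d^2\le\delta/2$. Since $|u_j^*|\le1$,
$$d+\alpha d^2\le\pm y_j-1\le\pm(y_j-u_j^*).$$
Summing over $j$ and both signs gives
$$\Psi_k(U_{k-1}+y)-\Psi_{k-1}(U_{k-1})\le\langle g_k,y-u^*\rangle.$$
Both sides are $L$-Lipschitz in $y$ for the $\ell_1$ norm. Taking $y=\mathrm{clip}(y_k,4p^2)$, we get
$$\Psi_k(U_k)-\Psi_{k-1}(U_{k-1})\le\langle g_k,y_k-u^*\rangle+2L\,|y_k-\mathrm{clip}(y_k,4p^2)|_1.\tag{7}$$

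The last term has negligible mean. Indeed, $\|y_k-Tv_k\|_2=\mathrm{negl}$ on $\mathcal E$. The absolute value of each coordinate of $Tv_k$ is at most $4\Lambda^2$, and by Lemma 3.1(c) it exceeds $4p^2$ with probability at most $2^{-p}$.

Since $\alpha\delta K/2\ge p$, the initial penalty satisfies
$$\Psi_0(0)\le\frac{2mL}\alpha e^{-\alpha\delta K/2}=\mathrm{negl}.$$
Since $b_K=(1+\delta)K$, the final penalty satisfies $\Psi_K(U_K)\ge LK|\bar y-u|_1$. Sum (7) over $k$, take expectations, and divide by $K$. ∎

### Proof of Corollary 3.1

(a) Run episodes with $u_0=0$ and with independent random signs as the coordinates of $u_1$. Then $\mathbb E[x_2x_1^\top]=A$ and $\mathbb E[x_2u_1^\top]=B$. By Chebyshev's inequality, the sample means over $(\Lambda/\rho\varepsilon)^{O(1)}$ episodes give $\hat A,\hat B$ with operator error at most $\rho$, with probability at least $1-\varepsilon/2$.

If $2H\Lambda\rho\le1$, induction on the identity
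$$\hat A^t-A^t=\sum_{s<t}\hat A^s(\hat A-A)A^{t-1-s}$$
gives $\|\hat A^t\|\le2\Lambda$ for $t\le H$.

Fix any feedback policy bounded by $2$. In both models, each state is a Gaussian vector plus a bounded vector, both of polynomial scale. The trajectory cost $X$ therefore has second moment $\Lambda^{O(1)}$ in both. By the chain rule, the Kullback–Leibler divergence between the two trajectory laws is
$$\mathrm{KL}=\frac12\sum_t\mathbb E\big|(\hat A-A)x_t+(\hat B-B)u_t\big|^2\le\rho^2\Lambda^{O(1)}.$$
Let $\mathbb E'$ denote expectation in the estimated model. The Cauchy–Schwarz inequality and the bound of squared Hellinger distance by $\mathrm{KL}$ give
$$|\mathbb EX-\mathbb E'X|\le\sqrt{2(\mathbb EX^2+\mathbb E'X^2)\,\mathrm{KL}}\le\rho\Lambda^{O(1)},$$
uniformly over the policy. Choose $\rho$ so that this is at most $\varepsilon/3$. Apply Theorem 3.2 to the estimated model with accuracy $\varepsilon/3$, and run the resulting feedback policy on the true system.

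(b) Under any policy bounded by $2$, we have $\sup_t\|x_t\|_2\le\Lambda^{O(1)}$. Divide time into blocks of length $H$. After $s$ steps of a block, the state is the sum of $A^sx_{\mathrm{start}}$ and the state that the same actions and disturbances would produce from zero. Since $\sum_s\|A^s\|\le\Lambda^2$, removing the first part changes the expected cost of the block by at most $\Gamma=\Lambda^{O(1)}$, independently of $H$.

The history before a block is independent of the disturbances within it. Any policy bounded by $1$ therefore acts on the block as a randomized policy for the problem started from zero. If $V_H(1)$ is the optimal cost of that problem, the average cost of the policy is at least $(V_H(1)-\Gamma)/H$.

Restarting the policy of Theorem 3.2 in every block, with accuracy $\varepsilon/2$, gives average cost at most $(V_H(1)+\varepsilon/2+\Gamma)/H$. Taking $H=\lceil4\Gamma/\varepsilon\rceil$ completes the proof. ∎
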